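\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Direction of Discrimination in \\Hypothesis Testing with Quantized Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian hypothesis testing with optimally quantized priors is studied for two identical populations that receive different numbers of categories.  The gap between their detection rates is shown to be the derivative, in the Bayes costs, of the gap between their risks.  The sign of the rate gap is determined for arbitrary populations outside a sharp window of cost ratios.  A single reversal of sign, previously reported from examples, is proved to hold for all log-concave models if and only if one population has a single category or the other is not quantized.  The proof uses a Pr\'ekopa--Leindler inequality for optimal quantization.  For beta priors and Gaussian measurements, a single reversal is also established at high rate.  Whenever the reversal is unique, the rates are equal exactly where the gap in risk is largest.
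\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{uppose} that a referee must decide from a noisy view of a play whether to call a foul, and that players differ in how often they foul.  A referee who can keep only $K$ kinds of player in mind does best by quantizing the prior probability of a foul so as to minimize mean Bayes risk error (MBRE) \cite{VV2008}.

Now let the players come from two statistically identical populations that are categorized separately, a majority with $K_w$ categories and a minority with $K_b<K_w$.  Decisions about the minority have the larger Bayes risk.  An outside observer does not know which plays were fouls, however, and sees only the amount $\Delta$ by which the rate of calls on the minority exceeds that on the majority.  A larger risk is compatible with either sign of $\Delta$.

Varshney and Varshney reported, from examples with Gaussian measurements and beta priors, that the two signs occupy two half-planes of Bayes costs \cite[Sec.~VI]{VV2008}.  The minority receives more calls when a missed foul is costly enough relative to a false call, and fewer otherwise.  We refer to this as the \emph{half-plane law}.  It is what connects the model to field data such as \cite{PriceW2010}, and it underlies the conclusion of \cite{VV2008,VV2017} that own-race bias reveals precautionary costs.  To our knowledge it has not been proved, nor has its scope been determined.

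This paper establishes the following.
\begin{enumerate}
\item In every model, $\Delta$ is the derivative of the gap in risk and integrates to zero over the costs (Theorem~\ref{thm:derivative}).
\item For log-concave measurements, any population, and any $K_b<K_w$, the sign of $\Delta$ is as predicted outside a window fixed by the range of the priors.  The window cannot be narrowed (Theorem~\ref{thm:window}).
\item The half-plane law holds for all log-concave models if and only if $K_b=1$ or $K_w=\infty$ (Theorems~\ref{thm:law} and~\ref{thm:fail}).
\item For each beta prior, Gaussian measurement, and $\epsilon>0$, it holds for all but finitely many pairs with $K_w\ge(1+\epsilon)K_b$ (Theorem~\ref{thm:beta}).
\end{enumerate}
The main tool, which may be of separate interest, is that the minimum distortion of a $K$-point quantizer obeys the Pr\'ekopa--Leindler inequality for every $K$ (Theorem~\ref{thm:pl}).

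Coarser categorization of minorities was proposed by Fryer and Jackson \cite{FryerJ2008}.  It is familiar in economics that a group evaluated less precisely can lose under a strict standard and gain under a lenient one \cite{AignerC1977,CornellW1996,Bartos2016}.  A single crossing is usually obtained there from normal distributions, or is imposed as an ordering of information structures \cite{JohnsonM2006}.  Here the categories are redesigned at each cost ratio, and those of the minority need not be unions of those of the majority, so there is no fixed pair of ordered information structures to compare.

Later work on quantized priors treats teams and minimax design \cite{RhimVG2012,VV2014}, and the geometry of optimal categories is studied in \cite{Kleiner2024}.  We borrow the interlacing of optimal partitions from \cite{Tian2022}, the symmetry between the two Lloyd-Max conditions from \cite{LyuSZ2023}, and uniqueness arguments from \cite{Fleischer1964,Trushkin1982,Kieffer1983}.  Theorem~\ref{thm:derivative} is an envelope argument \cite{MilgromS2002}, close to the recovery of the value of information from choice frequencies in \cite{Lu2016}.

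Section~\ref{sec:bre} relates call rates to Bayes risk error.  Section~\ref{sec:low} contains the results that need no asymptotics, and Section~\ref{sec:high} treats high rate.  Counterexamples are constructed in Section~\ref{sec:ex}.  Section~\ref{sec:impl} returns to human decision making, and Section~\ref{sec:conc} states what remains open.

\section{Bayes Risk Error and Call Rates}
\label{sec:bre}

Each object has a prior probability $p=\Pr[H=h_1]$ drawn from a density $f$.  A decision for $h_1$ is a \emph{call}.  Correct decisions cost nothing, and we scale the costs of a false call and of a miss to $c_{10}=t$ and $c_{01}=1-t$.

A \emph{$K$-category procedure} partitions the priors into at most $K$ cells and applies one decision rule on each.  Let $e^{\text{I}}=\Pr[\text{call},H=h_0]$ and $e^{\text{II}}=\Pr[\text{no call},H=h_1]$, averaged over the population.  The risk is $te^{\text{I}}+(1-t)e^{\text{II}}$ and the call rate is $E[p]+e^{\text{I}}-e^{\text{II}}$.  Let $J_K(t)$ be the least risk, where $K=\infty$ means that $p$ is used exactly.  The best rule on a cell is the likelihood ratio test designed for its centroid, so $D_K=J_K-J_\infty$ is the minimum MBRE of \cite{VV2008}.

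\begin{definition}
Let $1\le K_b<K_w\le\infty$.  The \emph{risk gap} is $G(t)=D_{K_b}(t)-D_{K_w}(t)$.  The \emph{call gap} $\Delta(t)$ is the call rate of an optimal $K_b$-category procedure minus that of an optimal $K_w$-category procedure.  The \emph{half-plane law} holds if there is a $t^*\in(0,1)$ with $\Delta>0$ on $(0,t^*)$ and $\Delta<0$ on $(t^*,1)$.
\end{definition}

\begin{theorem}
\label{thm:derivative}
For all but countably many $t$, every choice of optimal procedures gives $\Delta(t)=G'(t)$.  Moreover,
\begin{equation}
\label{eq:conserve}
	G(t)=\int_0^t\Delta(\tau)\,d\tau \qquad\text{and}\qquad \int_0^1\Delta(\tau)\,d\tau=0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The function $J_K$ is an infimum of affine functions with slopes $e^{\text{I}}-e^{\text{II}}\in[-1,1]$.  It is therefore concave, Lipschitz, and differentiable off a countable set.  Where it is differentiable, the line of any optimal procedure is tangent to it, so the call rate is $E[p]+J_K'(t)$.  Always calling and never calling give $J_K(0)=J_K(1)=0$.
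\end{IEEEproof}

Statements about $\Delta$ and about derivatives of the risk are understood to exclude this countable set.

We now choose coordinates in which the prior and the observation play the same role.  Put
\begin{displaymath}
	x=\ln\frac{p}{1-p},\qquad \theta=\ln\frac{c_{10}}{c_{01}},\qquad u(x)=f(p)\,[p(1-p)]^{3/2}.
\end{displaymath}
The joint densities of $x$ with $h_1$ and with $h_0$ are $e^{x/2}u(x)$ and $e^{-x/2}u(x)$.  Assume that the log-likelihood ratio $z$ of the observation has a positive continuous density under each hypothesis.  These densities then have the form $e^{z/2}g(z)$ and $e^{-z/2}g(z)$.  Because $g>0$, dividing a cell into two intervals of positive mass strictly lowers the risk.  Hence $G>0$ on $(0,1)$.

\begin{definition}
The model is \emph{log-concave} if $u$ and $g$ are log-concave.
\end{definition}

If $1-p$ has the Beta($\alpha,\beta$) distribution, and the observation is Gaussian with unit variance and mean $0$ or $\mu$, then
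\begin{equation}
\label{eq:betagauss}
	u(x)\propto e^{(\beta-\alpha)x/2}\cosh(x/2)^{-(\alpha+\beta+1)},\qquad g(z)\propto e^{-z^2/2\mu^2}.
\end{equation}
Thus all of the examples in \cite{VV2008} are log-concave.

Let $y=\theta-z$, $v(y)=g(\theta-y)$, and $\phi(r)=2\sinh(r/2)$.  The density of the risk saved by calling at $(x,y)$ is $\sqrt{t(1-t)}\,u(x)v(y)\phi(x-y)$, so the unquantized test calls when $x>y$.  The \emph{loss} of a procedure is the integral of
\begin{displaymath}
	\omega(x,y)=u(x)\,v(y)\,|\phi(x-y)|
\end{displaymath}
over the set where it disagrees with that test.  The least loss $R_K(\theta)$ with $K$ categories satisfies $D_K=R_K/(2\cosh(\theta/2))$, and $R_\infty=0$.

By the nearest neighbor and centroid conditions, it is enough to consider interval cells that contain their representation points.  In log-odds, such a quantizer is a sequence
\begin{displaymath}
	-\infty=s_0\le s_1\le\cdots\le s_{2K}=\infty
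\end{displaymath}
with representation points $a_k=s_{2k-1}$ and boundaries $b_k=s_{2k}$.  We call $s$ a \emph{staircase}.  It calls when $x\in(b_{k-1},b_k]$ and $y<a_k$.  Equivalently, it calls when $x>b_{j(y)}$, where $j(y)$ is the number of $a_k\le y$.

A staircase disagrees with the unquantized test on $2K$ triangles.  Let $T_i(l,r)$ be the integral of $\omega$ over $\{l<x<y<r\}$ for even $i$, and over $\{l<y<x<r\}$ for odd $i$.  Then
\begin{equation}
\label{eq:stair}
	R_K=\min_s F(s,\theta),\qquad F(s,\theta)=\sum_{i=0}^{2K-1}T_i(s_i,s_{i+1}).
\end{equation}
Since $|\phi(x-y)|\le e^{|x|/2}e^{|y|/2}$, the function $\omega$ is integrable.  The $T_i$ are therefore continuous up to $\pm\infty$, and the minimum is attained.  We write $W_K$ for the measure with density $\omega$ on the triangles of an optimal staircase.

With $R=R_{K_b}-R_{K_w}$, Theorem~\ref{thm:derivative} becomes
\begin{equation}
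\label{eq:sign}
	\Delta=\frac{G}{t(1-t)}\left(\frac{R'(\theta)}{R(\theta)}-\frac12\tanh\frac{\theta}{2}\right).
\end{equation}
Suppose that $g=e^{-\Gamma}$ with $\Gamma$ convex, and put $V(y)=\Gamma(\theta-y)$.  Then $e^{|z|/2}g'(z)$ is integrable and $\partial_\theta v=V'v$.  For an optimal $s$, the differentiable function $F(s,\cdot)$ touches $R_K$ from above, so
\begin{equation}
\label{eq:envelope}
	R_K'(\theta)=\int V'(y)\,dW_K.
\end{equation}

\section{Low-Rate Quantization}
\label{sec:low}

\subsection{Arbitrary Populations}

An optimal quantizer with more points need not be better at every $y$.  We first show that it is better on every half-line.

\begin{lemma}
\label{lem:tail}
For $K<K'\le\infty$, optimal staircases can be chosen so that
\begin{displaymath}
	P(y_0)=(W_K-W_{K'})\{y<y_0\}\ge0\quad\text{for all } y_0.
\end{displaymath}
They can also be chosen so that the same holds for the sets $\{y>y_0\}$.
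\end{lemma}

\begin{IEEEproof}
We may assume $K'<\infty$.  Take optimal $s$ and $s'$, and pad $s$ with entries $\infty$ to the length of $s'$.  At a fixed point of the plane, the indicator of a triangle is a nonincreasing function of $l$ times a nondecreasing function of $r$.  Hence
\begin{displaymath}
	F(s\vee s')+F(s\wedge s')\le F(s)+F(s'),
\end{displaymath}
where the maximum and minimum are taken entrywise.  The staircase $s\vee s'$ has at most $K$ cells and $s\wedge s'$ has at most $K'$, so both are optimal.  We may thus assume $s'\le s$, which gives $j'(y)\ge j(y)$.

Consider the procedure that follows $s$ for $y<y_0$ and $s'$ for $y\ge y_0$.  Its loss is $R_{K'}+P(y_0)$.  If $j(y_0-)<j'(y_0)$, the only finite boundaries it uses are among $b_1,\ldots,b_{j(y_0-)}$ and $b'_{j'(y_0)},\ldots,b'_{K'-1}$.  These number at most $K'-1$, so $P(y_0)\ge0$.

The remaining $y_0$ form the disjoint open intervals $(a_j,a'_{j+1})$, $0\le j\le K$, where $a_0=-\infty$.  On such an interval,
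\begin{displaymath}
	P'(y)=v(y)\int_{b_j'}^{b_j}u(x)\phi(x-y)\,dx,
\end{displaymath}
whose sign can change only from positive to negative.  Since $P\ge0$ at both ends, $P\ge0$ throughout.  The second assertion follows by exchanging the hypotheses.
\end{IEEEproof}

\begin{theorem}
\label{thm:window}
Let $g=e^{-\Gamma}$ with $\Gamma$ convex and differentiable, and let $\vartheta(x)$ be the unique root $\theta$ of
\begin{displaymath}
	\Gamma'(\theta-x)+\tfrac12\tanh(\theta/2)=0.
\end{displaymath}
Let $f$ be any density and let $1\le K_b<K_w\le\infty$.  If $x\le x_+$ almost surely, then $\Delta<0$ for $\theta>\vartheta(x_+)$.  If $x\ge x_-$ almost surely, then $\Delta>0$ for $\theta<\vartheta(x_-)$.  Neither threshold can be improved.
\end{theorem}

\begin{IEEEproof}
Suppose that $x\le x_+$.  The centroids are then at most $x_+$, so $\nu=W_{K_b}-W_{K_w}$ is carried by $\{y\le x_+\}$.  With the staircases of Lemma~\ref{lem:tail}, equation \eqref{eq:envelope} and Fubini's theorem give
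\begin{displaymath}
	V'(x_+)R-R'=\int\left[V'(x_+)-V'(y)\right]d\nu=\int_{-\infty}^{x_+}P(y_0)\,dV'(y_0)\ge0.
\end{displaymath}
Thus $R'/R\le-\Gamma'(\theta-x_+)$, and \eqref{eq:sign} gives the first claim.  The second is symmetric.

The function $\vartheta$ is continuous.  For a population supported on $[x_+-\epsilon,x_+]$, the second claim gives $\Delta>0$ up to $\vartheta(x_+-\epsilon)$.  Hence the first threshold is sharp, and likewise the second.
\end{IEEEproof}

For Gaussian measurements, $\vartheta(x)$ solves $\theta+\frac{\mu^2}{2}\tanh\frac{\theta}{2}=x$.  If the priors are bounded away from $0$ and $1$, the window therefore closes on the line $c_{01}=c_{10}$ as $\mu\to\infty$, uniformly in $K_b$ and $K_w$.

\subsection{Pr\'ekopa--Leindler Inequality}

Fix $\tau\in(0,1)$.  Say that a nonnegative function $\psi_\tau$ \emph{interpolates} $\psi_0$ and $\psi_1$ if
\begin{displaymath}
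	\psi_\tau((1-\tau)\xi_0+\tau\xi_1)\ge\psi_0(\xi_0)^{1-\tau}\psi_1(\xi_1)^{\tau}\quad\text{for all }\xi_0,\xi_1.
\end{displaymath}
For integrable functions on $\mathbb{R}^n$, the Pr\'ekopa--Leindler inequality states that $\int\psi_\tau\ge(\int\psi_0)^{1-\tau}(\int\psi_1)^\tau$ in this case \cite{Gardner2002}.  It applies to each triangle in \eqref{eq:stair}, but inequalities of this form are not preserved by addition.  The minimization over staircases restores the inequality for the sum.

\begin{theorem}
\label{thm:pl}
For $j\in\{0,\tau,1\}$, let $u_j,v_j\ge0$ be integrable against $e^{|\cdot|/2}$, and let $R_K^j$ be the minimum in \eqref{eq:stair} for $(u_j,v_j)$.  If $u_\tau$ interpolates $u_0,u_1$ and $v_\tau$ interpolates $v_0,v_1$, then for every $K$,
\begin{equation}
\label{eq:pl}
	R_K^\tau\ge\left(R_K^0\right)^{1-\tau}\left(R_K^1\right)^{\tau}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
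We may assume that the right side is positive.  Take $r>R_K^\tau$ and $0<r_j<R_K^j$ for $j=0,1$.  Let $s$ be optimal for problem $\tau$.  Choose weights $\gamma_i>0$ with sum one such that $T_i^\tau(s_i,s_{i+1})\le\gamma_ir$ for all $i$.

For $j=0,1$, build a staircase $s^j$ from left to right by requiring
\begin{displaymath}
	T_i^j(s_i^j,s_{i+1}^j)=\gamma_ir_j,\qquad i=0,\ldots,2K-2.
\end{displaymath}
At every stage, including $i=2K-1$, we have $T_i^j(s_i^j,\infty)>\gamma_ir_j$.  Otherwise, setting all later entries to $\infty$ would give a staircase of loss at most $r_j<R_K^j$.  By continuity the construction succeeds with finite entries, and the last triangle has mass greater than $\gamma_{2K-1}r_j$.

Let $\bar s=(1-\tau)s^0+\tau s^1$.  Since $\phi$ is log-concave on $(0,\infty)$, the restriction of $\omega_\tau$ to the $i$th triangle of $\bar s$ interpolates the restrictions of $\omega_0$ and $\omega_1$ to the $i$th triangles of $s^0$ and $s^1$.  The planar Pr\'ekopa--Leindler inequality gives
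\begin{displaymath}
	T_i^\tau(\bar s_i,\bar s_{i+1})\ge\gamma_i\,r_0^{1-\tau}r_1^\tau\quad\text{for all } i.
\end{displaymath}
For the least $i$ with $\bar s_{i+1}\le s_{i+1}$, the interval $(\bar s_i,\bar s_{i+1})$ lies in $(s_i,s_{i+1})$.  Hence $\gamma_ir\ge\gamma_ir_0^{1-\tau}r_1^\tau$.  Letting $r\downarrow R_K^\tau$ and $r_j\uparrow R_K^j$ proves \eqref{eq:pl}.
\end{IEEEproof}

Cutting two objects into proportional pieces is the device of the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality \cite{Gardner2002}.  Here the proportions are supplied by the optimal quantizer of the third problem.

\subsection{Lloyd-Max Conditions}

For finite $K_w$, we need to know how the optimal quantizer moves with the costs.  Call a log-concave model \emph{smooth} if $u=e^{-U}$ and $g=e^{-\Gamma}$, where $U''$ and $\Gamma''$ are continuous and bounded and $\Gamma''>0$.  In integrals against $W_K$, the argument of $U$ is $x$ and that of $V$ is $y$.

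In a smooth model the entries $s_1,\ldots,s_{2K-1}$ of an optimal staircase are finite and distinct.  They satisfy the centroid and nearest neighbor conditions:
\begin{equation}
\label{eq:lm}
	\frac{\partial F}{\partial a_k}=v(a_k)\int_{b_{k-1}}^{b_k}u(x)\phi(a_k-x)\,dx=0,\qquad
	\frac{\partial F}{\partial b_k}=u(b_k)\int_{a_k}^{a_{k+1}}v(y)\phi(b_k-y)\,dy=0.
\end{equation}
Define
\begin{align*}
	A_i&=v(s_i)\int_{s_{i-1}}^{s_{i+1}}u(x)\,[U'(x)-U'(s_i)]\,\phi(x-s_i)\,dx\ge0&&(i\text{ odd}),\\
	B_i&=u(s_i)\int_{s_{i-1}}^{s_{i+1}}v(y)\,[V'(y)-V'(s_i)]\,\phi(y-s_i)\,dy>0&&(i\text{ even}),
\end{align*}
for $1\le i\le 2K-1$, and set each to zero for the other parity.  For $1\le i\le2K-2$, let $C_i>0$ be the value of $\omega$ at the corner of the $i$th triangle that lies off the diagonal.

\begin{lemma}
\label{lem:second}
In a smooth model the optimal staircase is unique, $R_K$ is twice continuously differentiable, and
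\begin{equation}
\label{eq:second}
	R_K'=\int V'\,dW_K=-\int U'\,dW_K,\qquad R_K''=-\int U'V'\,dW_K+Q_K,
\end{equation}
where
\begin{equation}
\label{eq:Q}
	Q_K=\min_{\delta\in\mathbb{R}^{2K-1}}\left\{\sum_iC_i(\delta_{i+1}-\delta_i)^2+\sum_iA_i\delta_i^2+\sum_iB_i(1-\delta_i)^2\right\}.
\end{equation}
In particular, $Q_K\ge0$ and $Q_1=0$.  Furthermore,
\begin{equation}
\label{eq:sumA}
	\sum_iA_i=\int\left(U'^2-U''+U'V'\right)dW_K.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $m_u(l,r)=\ln\left(\int_l^re^{x/2}u\big/\int_l^re^{-x/2}u\right)$, which is strictly increasing in $l$ and $r$.  Conditions \eqref{eq:lm} say that $a_k=m_u(b_{k-1},b_k)$ and $b_k=m_v(a_k,a_{k+1})$.  For $d>0$ the ratio $u(\cdot+d)/u$ is nonincreasing, so
\begin{displaymath}
	m_u(l+d,r+d)\le m_u(l,r)+d.
\end{displaymath}
The same inequality holds strictly for $v$.  Suppose that two solutions have $d=\max_i(s_i'-s_i)>0$.  By the strict inequality, no boundary attains this maximum.  If $K\ge2$, every representation point has a finite neighboring boundary, so none of them attains it either.  The solution is therefore unique, as it plainly is for $K=1$.

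Write $\partial_i=\partial/\partial s_i$ and $\mathcal{S}=\partial_\theta+\sum_i\partial_i$.  Shifting $\theta$ and all the $s_i$ by the same amount is equivalent to shifting the argument of $u$.  Thus
\begin{displaymath}
	\mathcal{S}F=-\int U'\,dW_K,\qquad \mathcal{S}\partial_\theta F=-\int U'V'\,dW_K,\qquad \mathcal{S}^2F=\int(U'^2-U'')\,dW_K.
\end{displaymath}
Differentiation under the integrals is allowed because $U'$ and $V'$ grow at most linearly, while $e^{|x|/2}u$ and $e^{|y|/2}v$ decay exponentially.  The first identity and \eqref{eq:envelope} give $R_K'$.

Differentiating \eqref{eq:lm} gives $\partial_i\mathcal{S}F=A_i$, $\partial_i\partial_\theta F=-B_i$, and $\partial_i\partial_{i+1}F=-C_i$.  Summing the first of these over $i$ gives \eqref{eq:sumA}.  The Hessian of $F$ in $s$ is tridiagonal with row sums $A_i+B_i$, so its quadratic form is
\begin{displaymath}
	\mathcal{H}(\delta)=\sum_iC_i(\delta_{i+1}-\delta_i)^2+\sum_i(A_i+B_i)\delta_i^2.
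\end{displaymath}
This form is positive definite; for $K=1$, note that $U'$ is not constant.  By uniqueness and the implicit function theorem, the optimal staircase is continuously differentiable in $\theta$, and
\begin{displaymath}
	R_K''=\min_\delta\left\{\partial_\theta^2F-2\sum_iB_i\delta_i+\mathcal{H}(\delta)\right\}.
\end{displaymath}
Substituting $\partial_\theta^2F=\mathcal{S}\partial_\theta F+\sum_iB_i$ completes the proof.
\end{IEEEproof}

\subsection{Half-Plane Law}

\begin{theorem}
\label{thm:law}
Let the model be log-concave, and let $K_b=1$ or $K_w=\infty$.  Then $R$ is log-concave in $\theta$, the half-plane law holds, and $t^*$ is the unique maximizer of $G$.
\end{theorem}

\begin{IEEEproof}
If $R$ is log-concave, then $\ln G=\ln R-\ln(2\cosh(\theta/2))$ is strictly concave in $\theta$, and it tends to $-\infty$ at both ends by \eqref{eq:conserve}.  The other claims follow.  For $K_w=\infty$, log-concavity is Theorem~\ref{thm:pl} with $u_j=u$ and $v_j=g(\theta_j-\cdot)$.

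Now let $K_b=1$ and $K_w=K<\infty$.  Convolving $u$ and $g$ with a narrow Gaussian and multiplying by a wide one gives, after normalization, smooth models that converge in $L^1(e^{|x|/2}dx)$.  The functions $R_K$ then converge pointwise, so we may assume that the model is smooth.  Put $\nu=W_1-W_K$, a signed measure of total mass $R$.  By Lemma~\ref{lem:second}, the inequality $RR''\le R'^2$ follows from
\begin{equation}
\label{eq:cov}
	R\int U'V'\,d\nu\ \ge\ \int U'\,d\nu\int V'\,d\nu.
\end{equation}
Both sides are linear in $U'$, and they agree when $U'$ is constant.  Since $U'$ is nondecreasing, it is enough to prove \eqref{eq:cov} with $U'$ replaced by the indicator of $\{x>x_0\}$.

Let $\bar a=m_u(-\infty,\infty)\in(a_1,a_K)$ be the single representation point, and write $b(y)=b_{j(y)}$.  The density of $\nu$ is
\begin{displaymath}
	u(x)v(y)\phi(x-y)\left[\mathbf{1}\{x>b(y)\}-\mathbf{1}\{y<\bar a\}\right],
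\end{displaymath}
which vanishes unless $a_1\le y<a_K$.

We first check that $c=\nu\{x>x_0\}/R$ lies in $[0,1]$.  If $x_0\ge b_1$, then using $\bar a$ for $x\le x_0$ and the optimal $K$-point quantizer for $x>x_0$ requires at most $K$ categories.  Its loss is $R_K+\nu\{x\le x_0\}$, so $\nu\{x\le x_0\}\ge0$.  On $x<b_1$ the marginal density of $\nu$ is $u(x)\int_{a_1}^{\bar a}v(y)\phi(y-x)\,dy$.  Its sign can change only from positive to negative, so the inequality extends to $x_0<b_1$.  By symmetry, $\nu\{x>x_0\}\ge0$ as well.

Next consider the horizontal sections of $\nu$.  For $\bar a<y<a_K$, the section at $y$ has mass
\begin{displaymath}
	M(y)=v(y)\int_{b(y)}^\infty u(x)\phi(x-y)\,dx.
\end{displaymath}
This is positive because $y<a_{j(y)+1}\le m_u(b(y),\infty)$, and it is continuous by the centroid condition.  Let $\rho(y)$ be the mass of the part $x>x_0$, divided by $M(y)$.  Once $b(y)\ge x_0$, we have $\rho=1$.  Before that, $\rho$ is continuous, and where $b(y)=b_j$ it is a positive multiple of
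\begin{displaymath}
	\frac{e^{m_u(x_0,\infty)}-e^y}{e^{m_u(b_j,\infty)}-e^y},
\end{displaymath}
which increases with $y$.  Hence $\rho$, clipped to $[0,1]$, is nondecreasing on $(\bar a,a_K)$.

By symmetry, the section mass $M$ is positive and the clipped fraction $\rho$ is nondecreasing on $(a_1,\bar a)$.  If $x_0\ge b(\bar a)$, then $\rho=0$ on this left interval; otherwise $\rho=1$ on the right one.  The clipped function is thus nondecreasing on all of $(a_1,a_K)$.  Since $c\in[0,1]$, there is a $y^*$ with $\rho\le c$ to its left and $\rho\ge c$ to its right.  As $\int(\rho-c)M\,dy=0$,
\begin{displaymath}
	\int(\rho-c)\,V'M\,dy=\int(\rho-c)\left[V'-V'(y^*)\right]M\,dy\ge0,
\end{displaymath}
which is \eqref{eq:cov} for the indicator.
\end{IEEEproof}

\section{High-Rate Quantization}
\label{sec:high}

In this section the model is \eqref{eq:betagauss}, with arbitrary $\alpha,\beta,\mu>0$.  In the present coordinates, the high-rate approximation of \cite{VV2008,LiCG1999} reads $R_K\approx Z/K^2$, where
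\begin{equation}
\label{eq:Z}
	Z(\theta)=\frac{1}{24}\left(\int\left[u(x)\,g(\theta-x)\right]^{1/3}dx\right)^3.
\end{equation}
To count reversals, we must show that this approximation can be differentiated twice.

\begin{lemma}
\label{lem:high}
As $K\to\infty$, both $(K^2R_K-Z)/Z$ and $(K^2R_K'-Z')/Z$ tend to zero uniformly in $\theta\in\mathbb{R}$, and $K^2R_K''\to Z''$ locally uniformly.
\end{lemma}

\begin{IEEEproof}
Let $K\to\infty$ along any subsequence, with $\theta_K$ converging in $[-\infty,\infty]$.  Shift $x$ and $y$ by $\theta_K$ and divide $u$ by $u(\theta_K)$.  Then $v$ is a fixed centered Gaussian.  The first three derivatives of $U$ are uniformly bounded, and they converge locally uniformly together with $U$.  For the limiting $u$, put $\Lambda=\int(uv)^{1/3}$, $\lambda=(uv)^{1/3}/\Lambda$, and $Z=\Lambda^3/24$.

\emph{Upper bound.}  Any $K-1$ boundaries, with any assignment $y\mapsto b(y)$ to them, define a $K$-category procedure that calls when $x>b(y)$.  Place $\lfloor(1-\epsilon)K\rfloor$ boundaries in $[-L,L]$, including its ends, with equal $\lambda$-mass between neighbors.  Assigning each $|y|\le L$ to the nearest one gives a loss of at most $(1+o(1))Z/((1-\epsilon)K)^2$.

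With $n=\lfloor\epsilon K/2\rfloor$, add the boundaries $\pm i/(n-i)$ for $0\le i<n$.  For every $y$, one of these lies between $0$ and $y$ and within $(1+|y|)^2/n$ of $y$.  The loss from $|y|>L$ is then at most
\begin{displaymath}
	\frac{c}{n^2}\int_{|y|>L}(1+|y|)^4e^{c|y|}v(y)\,dy
\end{displaymath}
for a constant $c$.  Letting $L\to\infty$ and then $\epsilon\to0$ gives $\limsup K^2R_K\le Z$.

\emph{Point density.}  Since $R_K\to0$, the gaps $\ell_i=s_{i+1}-s_i$ that meet a fixed compact set tend to zero.  For these gaps we may use the expansion
\begin{displaymath}
	m_u(l,r)=\tfrac12(l+r)-\tfrac1{12}U'(l)(r-l)^2+O((r-l)^3).
\end{displaymath}
By \eqref{eq:lm}, it gives
\begin{displaymath}
	\ln(\ell_i/\ell_{i-1})=\tfrac13\left[U(s_{i+1})-U(s_{i-1})\right]+O(\ell_i^2)
\end{displaymath}
for odd $i$, and the same with $V$ for even $i$.  Summing shows that $\ell_i\,(uv)^{1/3}(s_i)=(1+o(1))\eta_K$ uniformly on compact sets, for some numbers $\eta_K$.

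Consequently a bounded interval $I$ holds $(1+o(1))\Lambda\eta_K^{-1}\int_I\lambda$ gaps, each with a triangle of mass $(1+o(1))\eta_K^3/6$.  There are only $2K$ gaps, so $\liminf2K\eta_K\ge\Lambda$.  The upper bound gives $\limsup2K\eta_K\le\Lambda$.  Thus $K^2W_K$ converges weakly to the measure $Z\lambda$ on the diagonal, and no mass escapes to infinity.  Since $U'$ is bounded,
\begin{displaymath}
	K^2R_K\to Z,\qquad K^2R_K'\to-Z\int U'\lambda.
\end{displaymath}
By dominated convergence, these are also the limits of $Z(\theta_K)/u(\theta_K)$ and $Z'(\theta_K)/u(\theta_K)$.  This proves the two uniform statements.

\emph{Tails.}  Let $\xi$ be smooth and odd, with $0\le\xi'\le1$, equal to $0$ on $[-L,L]$ and to $1$ beyond $L+2$.  Applying the map $r\mapsto r+\epsilon\xi(r)$ to both coordinates takes the triangles of a staircase to those of another.  Differentiating the loss at $\epsilon=0$ gives
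\begin{displaymath}
	\int V'(y)\xi(y)\,dW_K=\int\left[\xi'(x)+\xi'(y)-U'(x)\xi(x)+\frac{\xi(x)-\xi(y)}{2}\coth\frac{x-y}{2}\right]dW_K.
\end{displaymath}
The bracket is bounded independently of $L$ and vanishes on $[-L,L]^2$, while $V'\xi\ge0$.  Hence $V'$ is uniformly integrable under $K^2W_K$, and $K^2\int U'V'\,dW_K\to Z\int U'V'\lambda$.  Using \eqref{eq:sumA} and integrating by parts with $3\lambda'=-(U'+V')\lambda$, we also obtain
\begin{equation}
\label{eq:Alimit}
	K^2\sum_iA_i\to2Z\int U''\lambda.
\end{equation}

\emph{Second derivative.}  Uniformly on compact sets,
\begin{displaymath}
	C_i\ell_i^2=(1+o(1))\eta_K^3,\qquad A_i=\left(\tfrac23U''(s_i)+o(1)\right)\eta_K^3,\qquad B_i=\left(\tfrac23V''(s_i)+o(1)\right)\eta_K^3,
\end{displaymath}
the last two for odd and even $i$ respectively.  We claim that
\begin{equation}
\label{eq:Qlimit}
	K^2Q_K\to Z\,\inf_\delta\int\left[6\delta'^2+2U''\delta^2+2V''(1-\delta)^2\right]\lambda,
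\end{equation}
where the infimum is over locally absolutely continuous $\delta:\mathbb{R}\to[0,1]$.

By cutting off and mollifying, it is enough in the infimum to take smooth $\delta$ equal to $1$ outside a compact set.  Substitute $\delta_i=\delta(s_i)$ in \eqref{eq:Q}.  The terms inside the compact set are Riemann sums.  Outside it only the $A_i$ remain, and their sum converges to the corresponding integral by \eqref{eq:Alimit}.  This gives the upper bound in \eqref{eq:Qlimit}.

For the lower bound, truncation shows that the minimizers in \eqref{eq:Q} take values in $[0,1]$.  By the upper bound, their piecewise linear interpolants are bounded in $H^1$ on every compact interval.  A subsequence converges locally uniformly and weakly in $H^1$.  Discard the nonnegative terms outside $[-L,L]$, apply weak lower semicontinuity, and let $L\to\infty$.  This proves \eqref{eq:Qlimit}.

By \eqref{eq:second}, whenever $\theta_K\to\theta\in\mathbb{R}$, the numbers $K^2R_K''(\theta_K)$ converge to a limit that depends only on $\theta$.  Hence $K^2R_K''$ converges locally uniformly, and its limit must be $Z''$.
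\end{IEEEproof}

\begin{theorem}
\label{thm:beta}
Fix a beta prior, a Gaussian measurement, and $\epsilon>0$.  The half-plane law holds for all but finitely many pairs with $K_w\ge(1+\epsilon)K_b$.  If $\alpha=\beta$, the dividing line is $c_{01}=c_{10}$.  In general it converges, as $K_b\to\infty$ along these pairs, to $c_{01}=e^{-\theta_\infty}c_{10}$, where $\theta_\infty$ is the maximizer of $Z(\theta)/\cosh(\theta/2)$.  If $\alpha>\beta$, then $\theta_\infty<0$.
\end{theorem}

\begin{IEEEproof}
All derivatives in this proof are in $\theta$.  The function $Z$ is bounded, $Z'/Z$ is bounded, and $Z$ is log-concave by the Pr\'ekopa--Leindler inequality.  Therefore $N=Z/(2\cosh(\theta/2))$ satisfies $(\ln N)''<0$ and has a single critical point $\theta_\infty$.  There $N''<0$, and $|N'/N|$ is bounded away from zero outside any neighborhood of $\theta_\infty$.

Suppose that $K_b\to\infty$ with $K_w\ge(1+\epsilon)K_b$.  Then $G/(K_b^{-2}-K_w^{-2})$ converges to $N$ in the three senses of Lemma~\ref{lem:high}.  Eventually $G''<0$ on a small neighborhood of $\theta_\infty$, and $G'$ has the sign of $N'$ outside it.  So $G'$ has exactly one zero, which tends to $\theta_\infty$.

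Suppose instead that $K_b$ is fixed and $K_w\to\infty$.  By Theorem~\ref{thm:law} and Lemma~\ref{lem:second}, $D_{K_b}$ has the properties just used for $N$.  By Lemma~\ref{lem:high} and monotonicity in $K$, it is at least a constant multiple of $N$.  Hence $G$ converges to $D_{K_b}$ in the same three senses, and again $G'$ eventually has exactly one zero.  Every infinite family of pairs contains a sequence of one of these two kinds, which proves the first claim.

If $\alpha=\beta$, then $G$ is even in $\theta$.  If $\alpha>\beta$, then $u(-x)>u(x)$ for $x>0$.  In that case $Z'(0)$, a positive multiple of $\int x\,[u(x)g(x)]^{1/3}dx$, is negative, and so $\theta_\infty<0$.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}

The examples below show that neither the restriction on the pair nor the log-concavity of the population can be dropped from Theorem~\ref{thm:law}.

\subsection{Log-Concave Models with Three Reversals}

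\begin{theorem}
\label{thm:fail}
For every pair with $2\le K_b<K_w<\infty$, there is a log-concave model in which $\Delta$ changes sign at least three times.
\end{theorem}

\begin{IEEEproof}
Let the density $f_0$ equal $1$ on $[0,1-\epsilon]$ and fall linearly to zero at $1+\epsilon$.  It is log-concave, so its $K$-point Lloyd-Max conditions for squared error have a unique solution \cite{Trushkin1982,Kieffer1983}.  For small $\epsilon$, that solution has boundaries $\ell_K,2\ell_K,\ldots,(K-1)\ell_K$.  Its last cell has mass $m=1-(K-1)\ell_K$, with centroid at distance $m/2+\epsilon^2/(6m)$ from its left end.  Setting this distance equal to $\ell_K/2$ gives
\begin{displaymath}
	\ell_K=\frac1K+\frac{\epsilon^2}{3}+o(\epsilon^2).
\end{displaymath}
We can therefore fix $\epsilon$ so that $\ell_{K_b}$ is not an integer multiple of $\ell_{K_w}$.

For this quantizer, let $\psi_K(y)$ be the integral of $|x-y|f_0(x)$ over $x$ between $y$ and $b_{j(y)}$.  The function $\psi_K$ is continuous, and inside $(0,1+\epsilon)$ it vanishes exactly at the boundaries.  Its integral is half the mean squared error.  Define
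\begin{displaymath}
	\Pi(\tau)=\int_{-\infty}^\tau(\psi_{K_b}-\psi_{K_w})\Big/\int_{-\infty}^\infty(\psi_{K_b}-\psi_{K_w}).
\end{displaymath}
By the choice of $\epsilon$, we have $\Pi'(\ell_{K_b})<0$.

Now take any admissible $g$ and any $z_0$.  Let $u(x)\propto f_0((x+z_0)/\zeta)$ and $\theta=\zeta\tau$, where $\zeta\to0$.  Center both coordinates at $-z_0$ and divide them by $\zeta$.  Up to a constant factor, $\omega$ then converges uniformly on bounded sets to $f_0(x)|x-y|$.  By compactness and uniqueness, optimal staircases converge to the quantizers above.  It follows that
\begin{equation}
\label{eq:Pi}
	\frac{(W_{K_b}-W_{K_w})\{y<\theta-z_0\}}{R}\to\Pi(\tau)
\end{equation}
locally uniformly in $\tau$.  Lemma~\ref{lem:tail} now shows that $0\le\Pi\le1$.  Hence there are $\tau_1<\tau_2$ and $c\in(0,1)$ with $\Pi(\tau_1)>c>\Pi(\tau_2)$.

Choose $g=e^{-\Gamma}$, where $\Gamma$ has slope $-Lc$ to the left of $z_0$ and slope $L(1-c)$ to the right.  Take $L$ so large that both slopes exceed $\frac12$ in magnitude, and fix $z_0$ and the additive constant so that $\int e^{\pm z/2}g=1$.  The model is log-concave.  By \eqref{eq:envelope} and \eqref{eq:Pi},
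\begin{displaymath}
	\frac{R'}{R}-\frac12\tanh\frac\theta2\ \to\ L\,[c-\Pi(\tau)].
\end{displaymath}
For small $\zeta$, equation \eqref{eq:sign} gives $\Delta<0$ near $\theta=\zeta\tau_1$ and $\Delta>0$ near $\theta=\zeta\tau_2$.  Since $G>0$, equation \eqref{eq:conserve} forces a positive value before the first of these points and a negative value after the second.
\end{IEEEproof}

\subsection{Multimodal Populations}

Let $f$ be continuous and positive exactly on $n$ open intervals with disjoint closures.  Take $K_b\ge2$, $K_w=\infty$, and a Gaussian measurement with $\mu\to0$.  If $t$ lies in one of the intervals, then $\omega$ is at least a constant times $|x-y|/\mu$ on a square of side $\mu$ centered at $(\theta,\theta)$.  One of the $2K_b$ gaps covers a length $\mu/(2K_b)$ of its side, so $G(t)$ is at least of order $\mu^2$.

If $t$ lies strictly between two intervals, the procedure that calls when $x>\theta$ errs only when $|z|$ exceeds the distance from $\theta$ to the support of $u$.  Then $G(t)$ is exponentially small in $1/\mu^2$.  Thus $G$ has at least $n$ peaks, and $\Delta$ changes sign at least $2n-1$ times.

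\section{Implications on Human Decision Making}
\label{sec:impl}

An audit that compares call rates measures the slope of the risk gap.  Whenever the half-plane law holds, the two populations are called equally often at the very costs for which the excess risk of the minority, with $c_{10}+c_{01}=1$, is greatest.  Equal rates are therefore no evidence of equal treatment in this model.  On the other hand, if the costs can be varied by known incentives and the categories adapt to them, then \eqref{eq:conserve} recovers the risk gap from call rates alone, without knowledge of which plays were fouls.

The two kinds of error can also be separated.  Solving for them from $G$ and \eqref{eq:sign}, the minority's excess probabilities of a false call and of a miss are
\begin{displaymath}
	\frac{G}{t}\left(\frac12+\frac{R'}{R}\right)\qquad\text{and}\qquad\frac{G}{1-t}\left(\frac12-\frac{R'}{R}\right).
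\end{displaymath}
Under Theorem~\ref{thm:law}, $R'/R$ is nonincreasing, so there are at most three consecutive regimes as false calls become more costly.  The minority first suffers more false calls and fewer misses, then more of both, and finally fewer false calls and more misses.  Equal call rates occur in the middle regime.

Theorem~\ref{thm:window} says when precautionary costs may be inferred from excess calls.  Suppose that the measurement is Gaussian, so that $\vartheta(0)=0$.  If no player fouls on more than half of all plays, then $\Delta>0$ implies $c_{01}\ge c_{10}$, whatever the shape of the population and the numbers of categories.  Some condition on the priors is needed.  If all of them exceed a constant greater than one half, then $\vartheta(x_-)>0$, and the minority receives more calls even for some costs with $c_{10}>c_{01}$.

Finally, in \cite{VV2008} a budget $K_w+K_b$ is divided so as to minimize $wD_{K_w}+bD_{K_b}$, where $w>b$ count encounters with the two populations.  For beta priors and Gaussian measurements, Lemma~\ref{lem:high} gives $K_w/K_b\to(w/b)^{1/3}$ as the budget grows, uniformly in the costs.  Theorem~\ref{thm:beta} thus applies at every degree of segregation.  In particular, for the uniform prior and all large budgets, the minority receives more calls if and only if $c_{01}>c_{10}$, as reported in \cite{VV2008}.

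\section{Conclusion and Future Work}
\label{sec:conc}

We have determined when the direction of discrimination caused by quantized priors can be read from the Bayes costs.  The direction always reverses, and for log-concave measurements all reversals lie in a sharp window.  Log-concavity of the model guarantees a single reversal precisely when the minority forms one category or the majority is known individually.  For other pairs, a kink in the measurement model can expose the mismatch between the two sets of boundaries and create further reversals.

For beta priors with Gaussian measurements, we have not proved the half-plane law for every pair.  Theorem~\ref{thm:beta} does not bound its finite set of possible exceptions, and it does not cover sequences with $K_w/K_b\to1$.  By Theorem~\ref{thm:fail}, a proof for the remaining pairs must use more than log-concavity.  With more than two hypotheses, quantization cells are no longer ordered, and it would be interesting to know whether some form of Theorem~\ref{thm:pl} holds for vector quantizers.

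\end{document}
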